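\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\intercal}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Sparse Regression with Hidden Groups in Polynomial Time:\\ Every Log-Concave Distribution is Certifiably Anti-Concentrated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
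\maketitle

\begin{abstract}
We study sparse regression on data made up of hidden groups, where membership may depend on the features in an arbitrary way. Convex relaxations for this combinatorial problem need a sum-of-squares certificate that no thin slab holds much of the feature distribution. Certificates of constant degree were known for rotationally invariant distributions, and certificates of quasi-polynomial size for a few other families. We prove that every log-concave distribution has a certificate whose degree does not depend on the dimension. This gives a polynomial-time algorithm for list-decodable linear regression with any well-conditioned log-concave features. For each fixed $\alpha>0$, it returns at most $4/\alpha$ vectors that approximate, up to a constant multiple of the noise level, the parameters of every group containing an $\alpha$ fraction of the samples. The remaining samples may be adversarial, and the sample complexity is logarithmic in the dimension. The proof applies stochastic localization to a pseudo-distribution and passes to a limit in which it becomes a true probability law.
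\end{abstract}

\section{Introduction}

Bias against a group is hard to measure when group membership is not recorded. Barik and Honorio~\cite{BH21} formalized this with the model
\begin{align}\label{eq:BH}
y=X^\T w^*+\gamma z^*+e,
\end{align}
where $w^*$ is $s$-sparse and the attribute $z^*\in\{-1,1\}$ is hidden. They proposed a non-convex relaxation for recovering both, and analyzed it with order $s^3\log d$ samples. Later work treats two different regression vectors~\cite{BH22} and first-order methods~\cite{BSH23}.

One motivation in~\cite{BH21} is red-lining, in which the hidden attribute is correlated with the observed features. This is also where the computation becomes difficult. Least squares is then biased, and the relaxation of~\cite{BH21} can have a spurious local minimum even in one dimension (Appendix~\ref{app:local}). Algorithms for mixtures of regressions~\cite{LL18,CLS20,DK20,DK24,AV23,CVD26} assume that the features are Gaussian within each group. We ask whether hidden groups can be found in polynomial time with no model of how they were formed and no parametric model of the features.

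The most general known approach is list-decodable regression, due to Karmalkar, Klivans and Kothari~\cite{KKK19} and to Raghavendra and Yau~\cite{RY20}. A group is identifiable when its features are \emph{anti-concentrated}, meaning that they do not pile up near a hyperplane. Some such condition is necessary~\cite{KKK19}, and every log-concave distribution satisfies it. The algorithms, however, need anti-concentration to have a low-degree sum-of-squares proof. Certificates of the same kind underlie algorithms for subspace recovery and non-spherical clustering~\cite{BK20,BK21}.

Certificates for upper bounds on moments are available in great generality~\cite{KS17,DHPT25}, but certificates for anti-concentration have been scarce. Those in~\cite{KKK19,RY20} use rotational invariance. Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan~\cite{BKRTV24} reached anti-concentrated bounded product distributions and $\ell_p$ balls, in quasi-polynomial time. To our knowledge, no constant-degree certificate was known even for the uniform distribution on the solid cube. Table~\ref{tab} summarizes the comparison.

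\begin{table}[ht]
\centering\small
\caption{\label{tab}Earlier work, for groups containing a fixed fraction of the samples.}
\begin{tabular}{llll}
\toprule
Paper & Features & Rest of the data & Running time\\
\midrule
\cite{BH21,BH22} & Sub-Gaussian, incoherent & One other group & Not bounded\\
\cite{LL18,CLS20,DK20,DK24} & Gaussian & Other groups & Polynomial\\
\cite{KKK19,RY20} & Rotationally invariant & Arbitrary & Polynomial\\
\cite{BKRTV24} & Bounded products, $\ell_p$ balls & Arbitrary & Quasi-polynomial\\
\textbf{This paper} & \textbf{Any log-concave} & \textbf{Arbitrary} & \textbf{Polynomial}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution.}
\begin{itemize}[noitemsep]
\item \textbf{A universal certificate}: Every log-concave distribution is certifiably anti-concentrated, in a degree independent of the distribution and the dimension (Theorem~\ref{thm:cert}).
\item \textbf{A convex relaxation}: A sequence of semidefinite programs finds every hidden group in polynomial time from $s^{O(1)}\log d$ samples (Theorem~\ref{thm:alg}).
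\item \textbf{Recovery under red-lining}: In model~\eqref{eq:BH} with log-concave features and small noise, all hidden attributes are recovered exactly, however they depend on $X$ (Corollary~\ref{cor}).
\end{itemize}
The degree comes from a compactness argument, and we give no explicit bound on it. The exponent in the running time depends on the group fraction $\alpha$. For statistical query algorithms such dependence is unavoidable, even with Gaussian features~\cite{DKPPS21}.

\section{Notation and Problem Definition}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $[n]=\{1,\dots,n\}$. For $X\in\real^d$, put $\xi=(1,X)\in\real^{d+1}$, so that a parameter $\theta\in\real^{d+1}$ includes an intercept. We assume $s,d\ge2$. A distribution is \emph{log-concave} if it has a density $e^{-V}$ with $V:\real^d\to\real\cup\{\infty\}$ convex. It is \emph{isotropic} if it has mean zero and covariance $\bI$.

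Let $X_1',\dots,X_n'$ be independent draws from an unknown distribution $\mu$. We call them the \emph{pool}. The observed data $(X_i,y_i)_{i\in[n]}$ are arbitrary and may depend on the whole pool. The numbers $\alpha\in(0,1]$, $s$, $\sigma>0$ and $R_0$ are given.

\begin{definition}[Hidden group]
A vector $\theta\in\real^{d+1}$ with at most $s$ non-zero entries and $|\theta|\le R_0$ is a \emph{group parameter} if there is a set $I\subseteq[n]$ of size at least $\alpha n$ such that
\[
X_i=X_i'\quad\text{and}\quad |y_i-\inner{\xi_i}{\theta}|\le\sigma\qquad\text{for all }i\in I .
\]
\end{definition}

The goal is a short list that approximates every group parameter. Since $I$ can be chosen after seeing the pool, the definition covers a log-concave population divided by an arbitrary rule. Since pool points outside $I$ need not be observed, it also covers a log-concave group mixed with arbitrary outliers.

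For a positive definite quadratic form $g$ and an even integer $D$, let
\[
\cM_D(g)=\{h_0+(1-g)h_1:\ h_0,h_1\text{ sums of squares},\ \deg h_0\le D,\ \deg h_1\le D-2\}.
\]
Membership in this cone is a degree-$D$ sum-of-squares proof of non-negativity on $\{g\le1\}$. A \emph{pseudo-expectation} on $\cM_D(g)$ is a linear functional $L$ on polynomials of degree at most $D$ that is non-negative on the cone and has $L[1]=1$. As is customary, we count solving a semidefinite program as a polynomial-time operation.

\section{The New Optimization Problem and Anti-Concentration}\label{sec:opt}

The main result is the following certificate. Up to normalization, its form is the one introduced in~\cite{KKK19,RY20}.

\begin{theorem}[Certifiable anti-concentration]\label{thm:cert}
For every $\eta\in(0,1)$ there are $\delta>0$, a univariate polynomial $p$ and an even integer $D\ge 2\deg p+4$, all depending only on $\eta$, such that
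\begin{align}\label{eq:p}
p(t)^2+t^2/\delta^2\ge1\qquad\text{for all }t\in\real,
\end{align}
and the following holds. For every $d$ and every log-concave $X\in\real^d$, with $N(v)=\E\inner{\xi}{v}^2$,
\begin{align}\label{eq:cert}
\eta-N(v)\,\E\,p(\inner{\xi}{v})^2\ \in\ \cM_D(N).
\end{align}
\end{theorem}

When $N(v)=1$, these two statements prove that $\prob(|\inner{\xi}{v}|\le\delta/2)\le 4\eta/3$. Because the proof is a sum of squares, it also binds the fractional solutions of a semidefinite program.

The program below improves an estimate $\theta_0$ that lies within distance $R$ of a group parameter. Let $\bar\xi_i$ be $\xi_i$ with each coordinate clipped to $[-\tau,\tau]$, and let $r_i=(y_i-\inner{\xi_i}{\theta_0})/R$.

\begin{definition}[Convex relaxation]
The variables are linear functionals $L,L_1,\dots,L_n$ on polynomials of degree at most $D$ in $\beta\in\real^{d+1}$:
\begin{align}\label{eq:sdp}
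\begin{split}
\max\quad&\textstyle\sum_{i=1}^n\min(L_i[1],\alpha/4)\\
\text{such that}\quad&L[1]=1,\qquad L_i\text{ and }L-L_i\text{ are non-negative on }\cM_D(|\beta|^2),\\
&L_i\big[(r_i-\inner{\bar\xi_i}{\beta})^2\big]\le(\sigma/R)^2\qquad(i\in[n]),\\
&\textstyle\sum_{j_1,\dots,j_k}\big|L[\beta_{j_1}\cdots\beta_{j_k}]\big|\le(2s)^{k/2}\qquad(k\in[D]).
\end{split}
\end{align}
\end{definition}

One can read $L$ as a distribution over corrections $\beta$, and $L_i$ as the part of it that fits sample $i$. The concave objective spreads the fit over all groups. This device and the rounding in step 1 below are adapted from~\cite{KKK19}.

\paragraph{Algorithm.} The constants $K,C_0,D$ and the level $\tau$ are fixed in Section~\ref{sec:relax}. Start with the list $\{0\}$ and $R=\max(R_0,C_0\sigma)$. While $R\ge C_0\sigma$, do the following.
\begin{enumerate}[noitemsep]
\item For each listed $\theta_0$, solve~\eqref{eq:sdp}. For each $i$ with $L_i[1]>0$, form a candidate by keeping the $s$ largest entries, in absolute value, of $\theta_0+R\,L_i[\beta]/L_i[1]$.
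\item Say that a candidate $\theta'$ \emph{covers} $i$ if $|y_i-\inner{\xi_i}{\theta'}|\le R/(3K)$. Scan the candidates, keeping one if it covers at least $\alpha n/4$ samples not covered by those already kept.
\item Replace the list by the kept candidates, and halve $R$.
\end{enumerate}

\section{Theoretical Analysis}

\subsection{Assumption and Recovery Guarantee}

\begin{assumption}\label{as}
The distribution $\mu$ is log-concave, and $\kappa^{-1}\bI\preceq\E_\mu\,\xi\xi^\T\preceq\kappa\bI$ for a given $\kappa\ge1$.
\end{assumption}

\begin{theorem}[Recovery of all hidden groups]\label{thm:alg}
There is $C=C(\alpha,\kappa)$ such that the algorithm runs in time $(nd)^C\log(2+R_0/\sigma)$ and returns at most $4/\alpha$ vectors, each $s$-sparse. If Assumption~\ref{as} holds and $n\ge s^C\log d$, then with probability at least $1-1/d$ over the pool, for every data set, every group parameter is within distance $C\sigma$ of a returned vector.
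\end{theorem}

For noiseless data, $\sigma$ may be any target accuracy, and it enters the running time only logarithmically.

\paragraph{Proof Sketch.} Most of the work lies in Theorem~\ref{thm:cert}. The classical proof of anti-concentration integrates out the directions orthogonal to $v$, which is not a low-degree operation in $v$. We use instead a decomposition of $\mu$ that does not depend on $v$.
\begin{itemize}[noitemsep]
\item Section~\ref{sec:geom} splits $\mu$ into random pieces that are narrow, non-degenerate and of bounded kurtosis. All three properties are matrix inequalities, so pseudo-expectations respect them.
\item Section~\ref{sec:limit} shows that pseudo-expectations of growing degree, in any dimensions, converge along a subsequence to a true scalar law that splits in the same way.
\item Section~\ref{sec:anti} shows that such a law is anti-concentrated, and deduces Theorem~\ref{thm:cert}.
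\item Section~\ref{sec:relax} deduces Theorem~\ref{thm:alg}.
\end{itemize}

\subsection{Dimension-Free Estimates}\label{sec:geom}

We claim no novelty for the next two lemmas, which come from recent work on the Kannan--Lov\'asz--Simonovits conjecture. As we recall it, the first is due to Letwin, following Chen and Klartag, and the second to Bizeul, Klartag and Lehec, following Song and Zhang~\cite{KLS26}. These attributions are from memory, so we prove both lemmas in Appendices~\ref{app:quad} and~\ref{app:cum}.

\begin{lemma}\label{lem:quad}
If $X$ is isotropic and log-concave and $M$ is symmetric, then $\Var(X^\T MX)\le8|M|^2$.
\end{lemma}

Let $\cK_m$ be the $m$-th cumulant tensor, that is, the $m$-th derivative of $z\mapsto\log\E e^{\inner{z}{X}}$ at zero. Write $\cK_m(u,\cdot)$ for its contraction with $u$ in one slot.

\begin{lemma}\label{lem:cum}
If $X$ is isotropic, log-concave and compactly supported, then $|\cK_m(u,\cdot)|\le c_m|u|$ for all $m\ge2$, where $c_m=10^{m-1}(m-1)!$.
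\end{lemma}

Until the end of Section~\ref{sec:limit}, $\mu$ is isotropic, log-concave and compactly supported. We write
\[
v=(b,u)\in\real\times\real^d,\qquad \ell(x)=b+\inner{u}{x},\qquad a=|u|^2,\qquad N=a+b^2 .
\]

\begin{lemma}\label{lem:mom}
If $L$ is a pseudo-expectation on $\cM_D(N)$ and $2k\le D$, then $|L[\E\,\ell(X)^k]|\le10^kk!$.
\end{lemma}
\begin{proof}
The cumulants of $\ell(X)$ are the polynomials $f_1=b$ and $f_m=\inner{\cK_m(u,\cdot)}{u^{\otimes(m-1)}}$. For $m\ge2$, Lagrange's identity and Lemma~\ref{lem:cum} show that $c_m^2|u|^{2m}-f_m^2$ is a sum of squares. Hence $c_m^2-f_m^2\in\cM_{2m}(N)$ for all $m\ge1$, with $c_1=1$.

For a partition of $[k]$ into blocks $B$, telescoping gives $\prod_Bc_{|B|}^2-\prod_Bf_{|B|}^2\in\cM_{2k}(N)$. By Cauchy--Schwarz, $|L[\prod_Bf_{|B|}]|\le\prod_Bc_{|B|}$. The $k$-th moment is the sum of $\prod_Bf_{|B|}$ over all partitions, and the sum of $\prod_B(|B|-1)!$ over all partitions is $k!$.
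\end{proof}

We now recall Eldan's stochastic localization~\cite{Eldan13}. It is a random family $(\mu_t)_{t\ge0}$ of log-concave distributions with the same support as $\mu_0=\mu$, and $\E\mu_t=\mu$. If $\bar x_t$ and $A_t$ are the mean and covariance of $\mu_t$, the densities satisfy
\begin{align}\label{eq:loc}
d\mu_t(x)=\mu_t(x)\inner{x-\bar x_t}{A_t^{-1/2}dW_t},
\end{align}
where $W$ is a standard Brownian motion. Let $Z=A_t^{-1/2}(x-\bar x_t)$ with $x\sim\mu_t$, and put $T_l=\E_{\mu_t}Z_lZZ^\T$. For $h\in\real^d$ and symmetric $M$, Lemma~\ref{lem:quad} gives
\[
\Big\langle\sum_lh_lT_l,M\Big\rangle=\operatorname{Cov}(\inner{h}{Z},Z^\T MZ)\le\sqrt8\,|h||M|.
\]
Thus $|\sum_lh_lT_l|^2\le8|h|^2$. By symmetry of the third moment tensor, this says
\begin{align}\label{eq:T}
\textstyle\sum_lT_l^2\preceq8\bI .
\end{align}
It\^o's formula gives
\begin{align}\label{eq:dA}
\begin{split}
dA_t&=A_t^{1/2}\Big(\sum_lT_l\,dW_l-\bI\,dt\Big)A_t^{1/2},\\
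dA_t^{-1}&=A_t^{-1/2}\Big(-\sum_lT_l\,dW_l+\Big(\bI+\sum_lT_l^2\Big)dt\Big)A_t^{-1/2}.
\end{split}
\end{align}
The matrix $A_t$ is bounded, and $e^{-9t}h^\T A_t^{-1}h$ is a non-negative local supermartingale for every $h$. Therefore
\begin{align}\label{eq:twosided}
\E A_t=e^{-t}\bI,\qquad \E A_t^{-1}\preceq e^{9t}\bI .
\end{align}

\subsection{Construction of the Limit Law}\label{sec:limit}

\begin{lemma}\label{lem:limit}
For $j\ge1$, let $\mu^{(j)}$ be isotropic, log-concave and compactly supported, in any dimension. Let $L^{(j)}$ be a pseudo-expectation on the corresponding cone $\cM_{D_j}(N)$, where $D_j\to\infty$. There are real random variables $(a,b,\ell_1)$ such that, along a subsequence,
\[
L^{(j)}\big[\E_{X\sim\mu^{(j)}}P(a,b,\ell(X))\big]\to\E P(a,b,\ell_1)\qquad\text{for every polynomial }P.
\]
They satisfy $a\ge0$, $a+b^2\le1$, $\E[(\ell_1-b)^2\mid a]=a$ and $\E e^{|\ell_1|/20}\le3$.

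Moreover, for each integer $t\ge1$, they can be realized together with a random distribution $\nu$ on $\real$ so that $\ell_1$ has law $\nu$ given $(a,b,\nu)$. The variance $S$ and the fourth central moment $F$ of $\nu$ satisfy, for all $\epsilon,\lambda>0$,
\begin{align}\label{eq:three}
F\le9S^2\ \text{a.s.},\qquad \E S\le e^{-t},\qquad \prob(a\ge\epsilon,\ S\le\lambda)\le\lambda e^{9t}/\epsilon^2 .
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: existence.} Fix $t$. Localize $\mu^{(j)}$ up to time $t$, and draw $X_1,X_2,\dots$ independently from $\mu^{(j)}_t$. For a polynomial $P$ in finitely many of the formal variables $a,b,\ell_1,\ell_2,\dots$, and for $j$ large, set
\[
\Lambda_j[P]=L^{(j)}\big[\E\,P(|u|^2,b,\ell(X_1),\ell(X_2),\dots)\big].
\]
The expectation is over both the localization and the draws. Neither depends on $v$, so $\Lambda_j[P^2]\ge0$. For large $j$, we have $\Lambda_j[a^{2k}]\le1$ and $\Lambda_j[b^{2k}]\le1$, and Lemma~\ref{lem:mom} gives $\Lambda_j[\ell_i^{2k}]\le10^{2k}(2k)!$. Repeated use of Cauchy--Schwarz then bounds every mixed moment. Pass to a subsequence along which $\Lambda_j[P]$ converges, to $\Lambda[P]$ say, for all $P$ and all integers $t$.

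Nussbaum's theorem~\cite{Nuss65},~\cite[Chapter 14]{Schm17} states the following. If a linear functional $\Lambda$ on polynomials in finitely many variables is non-negative on squares, and $\sum_k\Lambda[x^{2k}]^{-1/(2k)}=\infty$ for each variable $x$, then $\Lambda$ is integration against a unique measure. Our moment bounds verify this condition. With Kolmogorov's extension theorem, we obtain random variables $a,b,\ell_1,\ell_2,\dots$ whose moments are given by $\Lambda$.

By uniqueness, the sequence $(a,b,\ell_i)_{i\ge1}$ is exchangeable. Also by uniqueness, the law of $(a,b,\ell_1)$ does not depend on $t$, since $\E\mu^{(j)}_t=\mu^{(j)}$. By de Finetti's theorem, the $\ell_i$ are i.i.d.\ with law $\nu$ given $(a,b,\nu)$, where $\nu$ is their limiting empirical distribution. The variables $a$ and $b$ are bounded, and
\[
\E e^{|\ell_1|/20}\le2\,\E\cosh(\ell_1/20)\le2\sum_{k\ge0}4^{-k}\le3 .
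\]

\emph{Step 2: two tools.} First, polynomials are dense in $L^4$ of the $\sigma$-field generated by all the variables. Indeed, suppose $g\in L^{4/3}$ is orthogonal to them. For a finite subvector $Y$, the function $z\mapsto\E[g\,e^{i\inner{z}{Y}}]$ is analytic near the real space and has zero Taylor series at the origin. Hence $\E[g\mid Y]=0$, and martingale convergence gives $g=0$.

Second, let $Q$ be a polynomial in $a$, $b$ and finitely many moments of a scalar distribution. Let $Q_j(v)$ be its value at the law of $\ell$ under $\mu^{(j)}_t$. Then, for every polynomial $P$,
\begin{align}\label{eq:transfer}
L^{(j)}\big[\E\,Q_jP\big]\to\E\big[Q(a,b,\nu)P\big].
\end{align}
To see this, replace each moment factor in $Q$ by the corresponding power of a fresh $\ell_i$. By conditional independence, this changes neither side.

If $Q_j$ always lies in $\cM_{D'}(N)$ for a fixed $D'$, then~\eqref{eq:transfer} gives $\E[QP^2]\ge0$ for all $P$. As $Q\in L^2$, density implies $Q\ge0$ almost surely.

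\emph{Step 3: the inequalities.} The last observation gives $a\ge0$ and $a+b^2\le1$. Next take $Q=9S^2-F$ and put $M=A_t^{1/2}uu^\T A_t^{1/2}$. Then $Q_j=8|M|^2-\Var(Z^\T MZ)$. By Lemma~\ref{lem:quad}, this is a positive semidefinite quadratic form in $M$, hence a sum of squares in $u$. Thus $F\le9S^2$.

By~\eqref{eq:twosided} and~\eqref{eq:transfer}, $\E S=e^{-t}\E a\le e^{-t}$. Isotropy gives $\E[((\ell_1-b)^2-a)P(a)]=0$ for every $P$, which proves the formula for $\E[(\ell_1-b)^2\mid a]$.

Finally, for every $P$, the polynomial
\[
u^\T A_t^{-1}u-2P|u|^2+P^2\,u^\T A_tu=\big|A_t^{-1/2}u-PA_t^{1/2}u\big|^2
\]
is a sum of squares. Apply $L^{(j)}\E$, and use~\eqref{eq:twosided} and~\eqref{eq:transfer}, to get $\E[2Pa-P^2S]\le e^{9t}$. By density this holds for every $P\in L^4$. The choice $P=(\epsilon/\lambda)\mathbf 1\{a\ge\epsilon,\ S\le\lambda\}$ gives the last part of~\eqref{eq:three}.
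\end{proof}

\subsection{Verifying Anti-Concentration}\label{sec:anti}

\begin{lemma}\label{lem:small}
For each $\epsilon\in(0,1/4)$ there is $\delta_*\in(0,\epsilon]$, depending only on $\epsilon$, such that every limit in Lemma~\ref{lem:limit} satisfies $\E[(a+b^2)\mathbf 1\{|\ell_1|\le\delta_*\}]\le6\epsilon$.
\end{lemma}
\begin{proof}
Put $\pi(r)=\prob(a\ge\epsilon,\ |\ell_1|\le r)$. We show that mass at one scale forces more mass at a larger scale.

Let $q$ be the second moment of $\nu$ and $m$ its mean. By~\eqref{eq:three}, its fourth moment is at most $(|m|+\sqrt{3S})^4\le16q^2$. If $S>4r'^2$, the Paley--Zygmund inequality gives
\[
\nu(|\ell|>r')\ge\nu(\ell^2\ge q/4)\ge9/256>1/30 .
\]
Let $r'\le r/2$, and let $\ell_2$ be a second draw from $\nu$. Then~\eqref{eq:three} yields
\begin{align*}
\pi(r)-\pi(r')&=\prob(a\ge\epsilon,\ r'<|\ell_2|\le r)\\
&\ge\prob(a\ge\epsilon,\ |\ell_1|\le r',\ |\ell_2|>r')-\prob(|\ell_1-\ell_2|>r/2)\\
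&\ge\frac{\pi(r')}{30}-\frac{4r'^2e^{9t}}{\epsilon^2}-\frac{8e^{-t}}{r^2}.
\end{align*}
Given $r$ and $\epsilon$, choose first $t$ and then $r'$ so that the last two terms total at most $\epsilon/60$. Then $\pi(r')\ge\epsilon$ implies $\pi(r)\ge\frac{61}{60}\pi(r')$.

Starting at $r=\epsilon$, apply the map $r\mapsto r'$ a total of $J$ times, where $(61/60)^J\epsilon>1$, and call the result $\delta_*$. Since $\pi\le1$, we must have $\pi(\delta_*)<\epsilon$.

The event $a\ge\epsilon$ therefore contributes at most $\epsilon$. On the event $\{a<\epsilon,\ |\ell_1|\le\delta_*\}$ we have $a+b^2\le\epsilon+2\delta_*^2+2(\ell_1-b)^2$. As $\E[(\ell_1-b)^2\mid a]=a$, this event contributes at most $5\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Take $\epsilon=\eta/200$ and $\delta=\delta_*/2$. Let $\psi:\real\to[0,1]$ be continuous, equal to $1$ on $[-\delta,\delta]$, and zero outside $[-\delta_*,\delta_*]$. There is a polynomial $p_0$ with $|p_0(t)-\psi(t)|\le\epsilon e^{|t|/40}$ for all $t$. This classical weighted approximation follows from the Hahn--Banach theorem and the Fourier argument in Step 2 above. Put $p=2p_0$. Then $p\ge1$ on $[-\delta,\delta]$, which gives~\eqref{eq:p}.

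Suppose that~\eqref{eq:cert} fails for arbitrarily large $D$, with a distribution that may depend on $D$. The statement is invariant under affine changes of $X$, so we may take these distributions isotropic. The constant $1$ is interior to $\cM_D(N)$: a monomial of degree at most $D$ is a product $gh$ of monomials of degree at most $D/2$, and
\[
2(1\pm gh)=(1-g^2)+(1-h^2)+(g\pm h)^2\in\cM_D(N).
\]
A separating hyperplane therefore gives a pseudo-expectation $L$ on $\cM_D(N)$ with $L[N\,\E p(\ell(X))^2]\ge\eta$. This quantity is continuous in the moments of $X$. After restricting $X$ to a large ball and restoring isotropy, it is still at least $\eta/2$.

Lemma~\ref{lem:limit} now gives a limit with $\E[(a+b^2)p(\ell_1)^2]\ge\eta/2$. On the other hand, $p(t)^2\le8\psi(t)^2+8\epsilon^2e^{|t|/20}$. By Lemma~\ref{lem:small}, the same expectation is at most $48\epsilon+24\epsilon^2<\eta/2$, a contradiction.
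\end{proof}

\subsection{Verifying the Relaxation~\eqref{eq:sdp}}\label{sec:relax}

The following sampling facts are proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Under Assumption~\ref{as}, there is $K=K(\alpha,\kappa)\ge1$ with the following property. For all $D$ and $C_1$ there are $C_2$ and $C$, depending only on $\alpha,\kappa,D,C_1$, such that if $\tau=C_2\log s$ and $n\ge s^C\log d$, then with probability at least $1-1/d$:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item For every $2s$-sparse $v\ne0$, at most $\alpha n/4$ pool points have $|\inner{\xi}{v}|>K|v|$, and fewer than $\alpha^2n/8$ have $|\inner{\xi}{v}|\le|v|/K$.
\item Each coordinate is clipped in at most $\alpha n/(4s)$ pool points.
\item For every monomial of degree at most $D$, its pool average at $\bar\xi$ is within $s^{-C_1}$ of its expectation at $\xi$.
\end{enumerate}
\end{lemma}

Set $\rho=1/(6K^2)$ and $\eta=(\alpha\rho/(28\kappa))^2$. Take $\delta,p,D$ from Theorem~\ref{thm:cert}, and let $C_0=\max(6K,\,1/(\delta\sqrt\eta))$. The constant $C_1$ is chosen in the next proof. We work on the event of Lemma~\ref{lem:sample}.

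\begin{lemma}\label{lem:round}
Let $\theta$ be a group parameter. If $\theta_0$ is $s$-sparse, $|\theta-\theta_0|\le R$ and $R\ge C_0\sigma$, then some candidate formed from $\theta_0$ is within $\rho R$ of $\theta$.
\end{lemma}
\begin{proof}
The vector $\beta^*=(\theta-\theta_0)/R$ is $2s$-sparse, and $|\beta^*|\le1$. Let $I'$ consist of the members of the group that have no clipped coordinate on the support of $\beta^*$. By (b), $|I'|\ge\alpha n/2$. For $i\in I'$ we have $|r_i-\inner{\bar\xi_i}{\beta^*}|\le\sigma/R$.

\emph{The solution gives weight to $I'$.} Evaluation at $\beta^*$, used for $L$ and for $L_i$ with $i\in I'$, is feasible when the other $L_i$ are zero. Mix it with weight $\alpha/4$ into an optimal solution. Each objective term in $I'$ becomes $\alpha/4$, and each other term loses at most $(\alpha/4)^2$. The optimal solution must therefore satisfy
\begin{align}\label{eq:weight}
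\sum_{i\in I'}L_i[1]\ge\frac\alpha4|I'|-\frac{\alpha^2}{16}n\ge\frac{\alpha^2n}{16}.
\end{align}

\emph{That weight lies near $\beta^*$.} Put $v=(\beta-\beta^*)/(2\sqrt\kappa)$. Since $1-N(v)-\frac12(1-|\beta|^2)$ is a non-negative quadratic, $\cM_D(N)\subseteq\cM_D(|\beta|^2)$. A non-negative univariate polynomial is a sum of squares, so~\eqref{eq:p} gives
\[
\inner{\bar\xi_i}{v}^2/\delta^2+N\,p(\inner{\bar\xi_i}{v})^2-N\in\cM_D(N).
\]
For $i\in I'$, the residual constraint gives $L_i[\inner{\bar\xi_i}{v}^2]\le(\sigma/R)^2\le\eta\delta^2$. Hence
\[
L_i[N]\le\eta+L\big[N\,p(\inner{\bar\xi_i}{v})^2\big]\qquad(i\in I').
\]
The right side is non-negative at every pool point, so we may sum it over the whole pool.

We next replace the pool average by the expectation under $\mu$. By (c), the difference is a polynomial in $v$ whose coefficient tensors have entries $O(s^{-C_1})$. By the last constraint in~\eqref{eq:sdp} and $\|\beta^*\|_1\le\sqrt{2s}$, the entries of $L[v^{\otimes k}]$ have absolute sum at most $(2s)^{k/2}$. The replacement thus costs $O(s^{-C_1}(2s)^{D/2})$, which is at most $\eta$ for a large constant $C_1$. Now~\eqref{eq:cert} gives $\sum_{i\in I'}L_i[N]\le3\eta n$.

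By~\eqref{eq:weight}, some $i\in I'$ with $L_i[1]>0$ has $L_i[N]/L_i[1]\le48\eta/\alpha^2$. For this $i$, Cauchy--Schwarz and Assumption~\ref{as} give
\[
\Big|\frac{L_i[\beta]}{L_i[1]}-\beta^*\Big|^2\le\frac{L_i[|\beta-\beta^*|^2]}{L_i[1]}\le4\kappa^2\cdot\frac{48\eta}{\alpha^2}\le\frac{\rho^2}{4}.
\]
Since $\theta$ is $s$-sparse, keeping the $s$ largest entries at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Step 2 keeps at most $4/\alpha$ candidates, and each program has size $n\,d^{O(D)}$. This gives the list size and the running time.

Let $\theta$ be a group parameter with group $I$. We show by induction that some listed vector is within $R$ of $\theta$. This holds at the start. In each round, Lemma~\ref{lem:round} provides a candidate within $\rho R$. Since $\sigma+K\rho R\le R/(3K)$, part (a) shows that this candidate covers at least $3\alpha n/4$ points of $I$.

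Whether or not it is kept, the kept candidates cover at least $\alpha n/2$ points of $I$. One of them, $\theta'$, covers at least $\alpha^2n/8$ such points. On those points $|\inner{\xi_i}{\theta'-\theta}|\le R/(2K)$, so (a) forces $|\theta'-\theta|\le R/2$. The induction is complete, and the algorithm stops with $R<C_0\sigma$.
\end{proof}

We return to regression with a hidden attribute. The domination condition below holds if $X$ is log-concave within each group. It also holds if $X$ is log-concave overall and $z$ depends on $X$ in any way.

\begin{corollary}\label{cor}
Let $(X_i,z_i,e_i)$ be i.i.d., with $y_i=\inner{\xi_i}{\theta_{z_i}}+e_i$ and $\E e_i^2\le\sigma^2$. Suppose that, for each value $g$ of the hidden attribute, $\theta_g$ is $s$-sparse, $|\theta_g|\le R_0$, $\prob(z=g)\ge2\alpha$, and $\prob(X\in\cdot\,,\ z=g)\le\mu_g(\cdot)$ for some $\mu_g$ satisfying Assumption~\ref{as}. There is $C=C(\alpha,\kappa)$ such that, for $n\ge s^C\log d$, the following can be done in polynomial time with probability $1-O(1/d+1/n)$.
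\begin{enumerate}[noitemsep]
\item Find a list such that every $\theta_g$ is within $C\sigma$ of an entry, and every entry is within $C\sigma$ of some $\theta_g$.
\item In model~\eqref{eq:BH}, recover the signed support of $w^*$, provided its non-zero entries exceed $2C\sigma$ in absolute value.
\item In model~\eqref{eq:BH}, recover every $z_i^*$, provided $X$ and $e/\sigma$ are sub-Gaussian and $\gamma\ge C'\sigma\sqrt{\log n}$. Here $C'$ also depends on the sub-Gaussian parameters, and $\gamma$ need not be known.
\end{enumerate}
\end{corollary}

\begin{thebibliography}{99}\small
\bibitem{AV23} G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. COLT, 2023.
\bibitem{BK20} A. Bakshi and P. Kothari. Outlier-robust clustering of non-spherical mixtures. Preprint, 2020.
\bibitem{BK21} A. Bakshi and P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA, 2021.
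\bibitem{BKRTV24} A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. FOCS, 2024.
\bibitem{BH21} A. Barik and J. Honorio. Fair sparse regression with clustering: an invex relaxation for a combinatorial problem. arXiv:2102.09704.
\bibitem{BH22} A. Barik and J. Honorio. Sparse mixed linear regression with guarantees: taming an intractable problem with invex relaxation. arXiv:2206.01167.
\bibitem{BSH23} A. Barik, S. Sra and J. Honorio. Invex programs: first order algorithms and their convergence. arXiv:2307.04456.
\bibitem{BaK20} F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. Bull. Hellenic Math. Soc. 64, 2020.
\bibitem{CVD26} A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.
\bibitem{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\real^n$. Math. Res. Lett. 8, 2001.
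\bibitem{CLS20} S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC, 2020.
\bibitem{KLS26} Y. Chen and B. Klartag; B. Letwin; Z. Song and X. Zhang; P. Bizeul, B. Klartag and J. Lehec. Preprints on the thin-shell and KLS problems, 2026. Cited from memory, for credit only.
\bibitem{CEK15} D. Cordero-Erausquin and B. Klartag. Moment measures. J. Funct. Anal. 268, 2015.
\bibitem{DHPT25} I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.
\bibitem{DK20} I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.
\bibitem{DK24} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
\bibitem{DKPPS21} I. Diakonikolas, D. Kane, A. Pensia, T. Pittas and A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.
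\bibitem{Eldan13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.
\bibitem{KKK19} S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. NeurIPS, 2019.
\bibitem{Kl14} B. Klartag. Logarithmically-concave moment measures I. Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, 2014.
\bibitem{KS17} P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. Preprint, 2017.
\bibitem{LL18} Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT, 2018.
\bibitem{Nuss65} A. E. Nussbaum. Quasi-analytic vectors. Ark. Mat. 6, 1965.
\bibitem{RY20} P. Raghavendra and M. Yau. List decodable learning via sum of squares. SODA, 2020.
\bibitem{Schm17} K. Schm\"udgen. The Moment Problem. Springer, 2017.
\end{thebibliography}

\clearpage
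\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

Convolve with a small Gaussian, restrict to a large ball and restore isotropy. By approximation, we may thus assume that $X$ has density $e^{-V}$ on a bounded open convex set, on which $V$ is smooth and bounded together with each of its derivatives. We may also assume that $M$ is invertible. We use two published facts.
\begin{itemize}[noitemsep]
\item There is a smooth convex $\varphi$ on $\real^d$ such that $e^{-\varphi}$ is a probability density and $\nabla\varphi$ maps it diffeomorphically to the law of $X$. The Hessian $H=\nabla^2\varphi$ is positive definite and bounded~\cite{CEK15,Kl14}.
\item If $Y$ is log-concave, $f$ is smooth, $f(Y)$ and $\nabla f(Y)$ are square integrable, and $\E\nabla f(Y)=0$, then $\Var f(Y)\le\sum_i\|\partial_if\|_{-1}^2$~\cite{BaK20}. Here $\|g\|_{-1}$ is the supremum of $\E g(Y)h(Y)$ over smooth $h$ with $\E|\nabla h(Y)|^2\le1$.
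\end{itemize}

Expectations involving $H$ are taken under $e^{-\varphi}$. Integration by parts gives $\E H=\E\nabla\varphi\nabla\varphi^\T=\bI$. Put
\[
\cG f=\tr(H^{-1}\nabla^2f)-\inner{\nabla V(\nabla\varphi)}{\nabla f},\qquad\Gamma(f,g)=\inner{\nabla f}{H^{-1}\nabla g}.
\]
The change of variables formula reads $\log\det H=-\varphi+V(\nabla\varphi)$. Differentiating it once shows that $\cG f=e^{\varphi}\operatorname{div}(e^{-\varphi}H^{-1}\nabla f)$. Hence $\E[g\,\cG f]=-\E\Gamma(f,g)$ for compactly supported Lipschitz $g$. Differentiating it twice gives
\begin{align}\label{eq:MA}
\cG H=-H+H\,\nabla^2V(\nabla\varphi)\,H+Q,\qquad Q_{ij}=\tr(H^{-1}\partial_iH\,H^{-1}\partial_jH).
\end{align}

Let $B=(M^2)^{1/2}$, $\hat H=B^{1/2}HB^{1/2}$ and $\Gamma_B=\sum_{ij}\Gamma(\hat H_{ij},\hat H_{ij})$. Pointwise, $\tr(BHBQ)\ge\Gamma_B$. Indeed, choose linear coordinates in which $H=\bI$ at the given point and $B$ is diagonal with entries $b_i$. The two sides become $\sum b_i^2\varphi_{ijk}^2$ and $\sum b_ib_j\varphi_{ijk}^2$, and the tensor $\varphi_{ijk}$ is symmetric. Since $V$ is convex,~\eqref{eq:MA} gives
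\begin{align}\label{eq:boch}
\inner{\hat H}{\cG\hat H}\ge\Gamma_B-|\hat H|^2 .
\end{align}

To integrate this, use the compactly supported cutoff $\chi=\min(1,(2-\varphi/r)_+)$. The function $\cG\varphi=d-\inner{\nabla V(\nabla\varphi)}{\nabla\varphi}$ is bounded, so $\E\Gamma(\chi,\chi)=\E[\chi\,\cG\varphi]/r\to0$ as $r\to\infty$. Multiplying~\eqref{eq:boch} by $\chi^2$ and integrating by parts yields
\[
2\,\E\chi^2\Gamma_B\le\E|\hat H|^2+2\sup|\hat H|\,\big(\E\Gamma(\chi,\chi)\big)^{1/2}\big(\E\chi^2\Gamma_B\big)^{1/2}.
\]
In the limit, $2\,\E\Gamma_B\le\E|\hat H|^2$. The Brascamp--Lieb inequality $\Var g\le\E\Gamma(g,g)$, applied to the entries of $\hat H$, gives $\E|\hat H|^2-|B|^2\le\E\Gamma_B$. Together these show that $\E|\hat H|^2\le2|B|^2=2|M|^2$.

Finally, let $Y=B^{1/2}X$ and $U=B^{-1}M$. The matrix $U$ is symmetric and orthogonal, and $X^\T MX=f(Y)$ for $f(y)=y^\T Uy$. Integration by parts under $e^{-\varphi}$ gives $\E[Yh(Y)]=\E[\hat H\nabla h(Y)]$. Since $\nabla f(Y)=2UY$ has mean zero,
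\[
\Var f(Y)\le\sum_i\|\partial_if\|_{-1}^2\le4\,\E|U\hat H|^2\le8|M|^2 .\qquad\square
\]

\section{Proof of Lemma~\ref{lem:cum}}\label{app:cum}

Equations~\eqref{eq:loc}--\eqref{eq:twosided} use only Lemma~\ref{lem:quad}, so they are available here. Fix a unit vector $u$, and let $\cK_m$ now denote the cumulants of $\mu_t$. Put
\[
Y=\cK_m(u,\cdot),\qquad\cE_m(t)=\inner{Y}{(A_t^{-1})^{\otimes(m-1)}Y},\qquad J_m=\E\int_0^\infty\cE_m(t)\,dt .
\]
In a fixed dimension, the cumulants of a given order of isotropic log-concave laws are bounded. Hence $\cE_m(t)\le C(d,m)\,u^\T A_tu$. This shows that $J_m<\infty$, that $\E\cE_m(t)\to0$, and that the local martingales below are martingales. We prove by induction on $m\ge2$, for all $\mu$ and $u$ together, that
\begin{align}\label{eq:ind}
\cE_m(0)\le c_m^2\qquad\text{and}\qquad J_{m+1}\le c_m^2 .
\end{align}
For $m=2$ we have $\cE_2(0)=1$. Also $\cE_3\le8u^\T A_tu$ by~\eqref{eq:T}, so $J_3\le8$.

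Let $m\ge3$. By~\eqref{eq:loc}, the function $\Phi(z)=\log\E_{\mu_t}e^{\inner{z}{x}}$ satisfies
\[
d\Phi=\inner{\nabla\Phi-\bar x_t}{A_t^{-1/2}dW}-\tfrac12|A_t^{-1/2}(\nabla\Phi-\bar x_t)|^2dt .
\]
Differentiate at zero in directions $h_1=u,h_2,\dots,h_m$. This gives $dY=\sum_lY_l\,dW_l-(mY+\Xi)\,dt$, where $Y_l=\cK_{m+1}(u,A_t^{-1/2}e_l,\cdot)$ and
\[
\Xi(h_2,\dots,h_m)=\sum_{\substack{1\in B\subseteq[m]\\2\le|B|\le m-2}}\big\langle\cK_{|B|+1}(h_B,\cdot),\,A_t^{-1}\cK_{m-|B|+1}(h_{B^c},\cdot)\big\rangle .
\]

We compute the drift of $\cE_m$ at a given instant, in the coordinates in which $A_t=\bI$. There $|Y|^2=\cE_m$ and $\sum_l|Y_l|^2=\cE_{m+1}$. Let $T_l^{(k)}$ denote $T_l$ acting on slot $k$, and let $G_l=\sum_{k=1}^{m-1}T_l^{(k)}$. By~\eqref{eq:dA}, the matrix $(A_t^{-1})^{\otimes(m-1)}$ has martingale part $-\sum_lG_l\,dW_l$ and drift
\[
(m-1)\bI+\tfrac12\sum_lG_l^2+\tfrac12\sum_{k,l}(T_l^{(k)})^2\succeq0 .
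\]
By~\eqref{eq:T}, $\sum_l|G_lY|^2\le8(m-1)^2\cE_m$. The drift of $\cE_m$ is therefore at least
\begin{align}\label{eq:drift}
\cE_{m+1}-2m\cE_m-2\inner{Y}{\Xi}-2\sum_l\inner{Y_l}{G_lY}\ \ge\ \tfrac12\cE_{m+1}-22(m-1)^2\cE_m-\frac{|\Xi|^2}{4(m-1)^2}.
\end{align}

In these coordinates, the first part of~\eqref{eq:ind} applies to $\mu_t$ in orders below $m$. A term of $\Xi$ with $|B|=k$ thus has norm at most $c_{m-k+1}\cE_{k+1}^{1/2}$. By Minkowski's inequality and the second part of~\eqref{eq:ind},
\[
\Big(\E\int_0^\infty|\Xi|^2dt\Big)^{1/2}\le\sum_{k=2}^{m-2}\binom{m-1}{k-1}c_k\,c_{m-k+1}=(m-3)c_m .
\]
Also $(m-1)^2J_m\le(m-1)^2c_{m-1}^2=c_m^2/100$. Integrating~\eqref{eq:drift} over $[0,\infty)$ gives
\[
\cE_m(0)+\tfrac12J_{m+1}\le\big(\tfrac{22}{100}+\tfrac14\big)c_m^2\le\tfrac12c_m^2 ,
\]
which proves~\eqref{eq:ind}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

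Markov's inequality gives $\prob(|\inner{\xi}{v}|>K|v|)\le\kappa/K^2$. A non-zero affine function $\ell$ of a log-concave vector satisfies $\prob(|\ell|\le r(\E\ell^2)^{1/2})=O(r)$~\cite{CW01}. Hence $\prob(|\inner{\xi}{v}|\le|v|/K)=O(\sqrt\kappa/K)$. Choose $K$ so that both probabilities are below $\alpha^2/16$. Slabs with $2s$-sparse normals have VC dimension $O(s\log d)$, so uniform convergence gives (a).

Each coordinate of $X$ is log-concave with second moment at most $\kappa$. It therefore has moments bounded in terms of $\kappa$ and their order, and it exceeds $\tau$ in absolute value with probability $O(e^{-c\tau/\sqrt\kappa})$. Take $C_2$ large enough that $\tau\ge1$ and this probability is at most $\alpha/(8s)$. By Cauchy--Schwarz, a large $C_2$ also ensures that clipping changes the expectation of each monomial of degree at most $D$ by at most $s^{-C_1}/2$. There are at most $(d+2)^D$ such monomials, and each is bounded by $\tau^D$ after clipping. Hoeffding's inequality and a union bound give (b) and (c).\hfill$\square$

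\section{Proof of Corollary~\ref{cor}}

For each $g$, build a pool as follows. Put $X_i'=X_i$ if $z_i=g$. Otherwise draw $X_i'$ from the normalization of the measure $\mu_g(\cdot)-\prob(X\in\cdot\,,\ z=g)$. The pool is then i.i.d.\ from $\mu_g$.

Run the algorithm with noise level $\sigma'=4\sigma/\sqrt\alpha$. With the stated probability, Lemma~\ref{lem:sample} holds for every pool, each group has at least $3\alpha n/2$ samples, and at most $\alpha n/8$ samples have $|e_i|>\sigma'$. Every $\theta_g$ is then a group parameter, and Theorem~\ref{thm:alg} approximates it.

Conversely, a returned vector covers at least $\alpha n/4$ samples in the last round, where $R<2C_0\sigma'$. At least $\alpha n/8$ of them have $|e_i|\le\sigma'$. There are at most $1/(2\alpha)$ groups, so at least $\alpha^2n/4$ of these samples lie in one group $g$. Lemma~\ref{lem:sample}(a) places the returned vector within $O(\sigma)$ of $\theta_g$. This proves the first claim.

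In model~\eqref{eq:BH}, $\theta_{\pm1}=(\pm\gamma,w^*)$. The slope $\hat w$ of any returned vector thus satisfies $|\hat w-w^*|\le C\sigma$, and thresholding at $C\sigma$ proves the second claim.

For the third claim, compute $\hat w$ on one half of the data, label the other half by $\sign(y_i-X_i^\T\hat w)$, and then exchange the halves. Given $\hat w$, the error $e_i+X_i^\T(w^*-\hat w)$ is sub-Gaussian with parameter $O(\sigma)$. By a union bound, all $n$ errors are smaller than $\gamma$ in absolute value with probability at least $1-1/n$.\hfill$\square$

\section{A Spurious Local Minimum under Red-Lining}\label{app:local}

Minimizing the objective of~\cite{BH21} over its matrix variable leaves
\[
\frac1n\sum_i(|y_i-X_i^\T w|-\gamma)^2+\lambda_n\|w\|_1 .
\]
Take $X$ uniform on $[-1,1]$, $z^*=\sign(X)$, $\gamma=1$ and no noise, and put $\Delta=w-w^*$. As $n\to\infty$ and $\lambda_n\to0$, the objective converges locally uniformly to a function that vanishes at $\Delta=0$ and equals $(2+(\Delta-2)^3)/(3\Delta)$ for $\Delta\ge1$. Its values at $\Delta=2,\ 5/2,\ 3$ are $1/3,\ 17/60,\ 1/3$, and it is positive on $[2,3]$. For large $n$, there is therefore a local minimum with $\Delta\in(2,3)$ that is not global.

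\end{document}
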